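# The Probability That the Hadamard Rate Is Exact for a Vector Gaussian Source with Arbitrary Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a vector Gaussian source with one distortion constraint per component, the Hadamard lower bound equals the rate-distortion function (RDF) exactly when a semidefinite condition (SDC) holds. The probability $P$ of this event under random constraints was recently analyzed for a two-type correlation (2TC) model. We treat every nonsingular unit-variance covariance, with independent constraints uniform on $[0,1]$. For every source length $N$, we give a convex program in $N$ variables whose value $\Phi$ satisfies
$$\exp(-\Phi)\le P\le \exp(-\Phi/120).$$
We also obtain a necessary and sufficient condition for exponential decay of $P$. The lower bound has the exact exponent for factor models with boundedly many factors and noise variances bounded away from zero, and for sources whose average squared multiple correlation vanishes. In particular, the SDC can be exponentially rare even when the Hadamard rate is always within a constant of the RDF. For stationary sources with spectral density bounded away from zero, the program reduces asymptotically to one variable.

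## I. Introduction

When the components of a data vector serve different purposes, each must be reproduced to its own accuracy. Consider a Gaussian source with covariance $\mathsf K$ and mean-square constraints $\mathsf E=\mathsf{diag}(e_1,\dots,e_N)$. Its RDF is at least the Hadamard rate
$$\frac12\log\frac{\det\mathsf K}{\det\mathsf E},$$
with equality exactly under the SDC $\mathsf K\succeq\mathsf E$ [1].

Chen et al. [2] measured the reach of this formula by drawing the constraints independently and uniformly. Let $P$ be the resulting probability of the SDC. By [2, Thm. 1], it is also the probability that the optimal reconstruction has full dimension. Two kinds of results bear on $P$.

- **2TC covariance:** With peripheral correlation $\rho_0$, [2, Thm. 4] states that $\log P=N\log(1-\rho_0)+O(\log N)$. The extended version [3] gives an upper bound and an asymptotic approximation for i.i.d. constraints in the same model. Both use the 2TC structure to turn the SDC into scalar inequalities.
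- **General volume bounds:** Let $\exp(-\Lambda)$ be the largest value of $\det\mathsf E$ under the SDC. The box-and-simplex argument of Kahn and Kim [4] gives $\Lambda-N\le-\log P\le\Lambda$, whose left side is vacuous unless $\Lambda>N$. The spectrahedral volume formula of [5] permits fewer than $N^{1/3}$ affine constraints, whereas $N(N-1)/2$ entries are fixed here. The positive-definiteness estimates of [6] concern matrices whose off-diagonal entries are also random.

This leaves a question that, to our knowledge, has not been asked: *which property of a general source determines how often the Hadamard rate is exact?* The 2TC exponent agrees with that of $\det\mathsf K$, which suggests total correlation. We show that this guess fails, and we identify a quantity that works for every source.

Theorems 1 and 2 show that a convex program determines $-\log P$ within a factor of 120. There is no additive error, so the result applies whether $P$ is near one or exponentially small. Theorem 3 characterizes exponential decay. Theorem 4 gives exact exponents for two classes, one of which contains sources with bounded total correlation and exponentially small $P$. Theorem 5 treats stationary sources with spectral density bounded away from zero.

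The lower bound on $P$ draws the constraints one at a time so that an inverse matrix is a martingale. Its zero-mean condition is that of Soven's coherent potential approximation [7], here imposed sequentially to give a rigorous inequality. Tracking an inverse through rank-one updates is familiar from the barrier method [8]. The upper bound uses the entropy chain rule and conditional harmonic means.

*Notation:* Logarithms are natural, and $[N]=\{1,\dots,N\}$. Matrices and vectors are sans-serif, $\mathsf 1$ is the all-ones vector, and $\mathsf A[S]$ is a principal submatrix. Scalar functions and inequalities act on vectors entrywise. We write $h$ for differential entropy and $D$ for relative entropy. The Donsker–Varadhan inequality is $\mathbb E_q f\le D(q\|p)+\log\mathbb E_p\exp f$.

## II. System Model

### A. Setup

Let $\mathsf K\succ0$ have unit diagonal, and let $e_1,\dots,e_N$ be independent and uniform on $[0,1]$. Up to a null set, the SDC region is the convex set
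$$\mathcal B=\{\mathsf e\in(0,1)^N:\mathsf K-\mathsf{diag}(\mathsf e)\succ0\}.$$
We write $P(\mathsf K)=\operatorname{vol}\mathcal B$ and $\Gamma(\mathsf K)=-\log P(\mathsf K)$.

We also use the coordinates $\mathsf u=\mathsf 1-\mathsf e$. For any $\mathsf u\in\mathbb R^N$, put $\mathsf M(\mathsf u)=\mathsf K-\mathsf I+\mathsf{diag}(\mathsf u)$. Let $\mathsf k_i$ be column $i$ of $\mathsf K$. When $\mathsf M(\mathsf u)\succ0$ and $i\notin S$, define
$$b_i^S(\mathsf u)=\mathsf k_{i,S}^{\mathsf T}\,\mathsf M(\mathsf u)[S]^{-1}\mathsf k_{i,S}=\max_{\operatorname{supp}\mathsf z\subseteq S}\{2\mathsf k_i^{\mathsf T}\mathsf z-\mathsf z^{\mathsf T}\mathsf M(\mathsf u)\mathsf z\}.\tag{1}$$
We omit $S$ when $S=[N]\setminus\{i\}$. The function $b_i^S$ is convex and nonincreasing in $\mathsf u$, and it does not depend on $u_i$. Schur complementation gives
$$0\le b_i^S\le b_i<u_i,\qquad(\mathsf M(\mathsf u)^{-1})_{ii}=\frac1{u_i-b_i}.\tag{2}$$

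For $\mathsf t\in\mathcal B$, set
$$g_i(\mathsf t)=\big((\mathsf K-\mathsf{diag}(\mathsf t))^{-1}\big)_{ii},\qquad s_i(\mathsf t)=t_i+\frac1{g_i(\mathsf t)}=1-b_i(\mathsf 1-\mathsf t).$$
Thus $s_i$ is the largest $i$-th constraint allowed by the SDC when the other constraints are fixed.

### B. Definition of the Convex Program

For $\theta>0$, let $p_\theta(u)=\exp(-\theta/u)/Z(\theta)$ be a probability density on $(0,1)$. The mean $m=\mathbb E_{p_\theta}[1/u]$ decreases strictly from $\infty$ to $1$ as $\theta$ increases. We may therefore write $\theta=\theta(m)$ and define, for $m>1$,
$$F(m)=-h(p_\theta)=-\theta m-\log Z(\theta),\qquad J(m)=F(m)+\log\Big(1-\frac1m\Big).$$
We set $F(\infty)=0$. For $0<t<s$, define
$$c(t,s)=-\log s+F\Big(\frac s{s-t}\Big)=-\log t+J\Big(\frac s{s-t}\Big).\tag{3}$$

**Definition 1.** The *SDC cost* of the source is
$$\Phi(\mathsf K)=\inf_{\mathsf t\in\mathcal B}\sum_{i=1}^Nc(t_i,s_i(\mathsf t))=\inf_{\mathsf t\in\mathcal B}\sum_{i=1}^N\big[-\log t_i+J(1+t_ig_i(\mathsf t))\big].\tag{4}$$

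**Lemma 1.**

*(a) $F$ is positive and strictly decreasing. If $u\in(0,1)$ has a density and $\mathbb E[1/u]\le m$, then $h(u)\le-F(m)$.*

*(b) $J$ is increasing and concave, and $-1\le J<0$.*

*(c) $c$ is jointly convex and is decreasing in $s$. For $0\le b<\delta<1$,*
$$c(1-\delta,1-b)\le F(1/\delta)+1.59\,b.\tag{5}$$

*(d) The map $\delta\mapsto F(1/\delta)$ has a strictly increasing concave inverse $\varphi:[0,\infty)\to[0,1)$. For $\gamma>0$ and $\delta=\varphi(\gamma)$,*
$$\varphi'(\gamma)\le\delta^2/\gamma,\qquad\min\{\gamma,\delta\}\le2\delta^2.\tag{6}$$

*Proof:* (a) Under $p_\theta$, the variable $w=1/u$ has density $\exp(-\theta w)/(Zw^2)$ on $(1,\infty)$. Let $V$ be its variance. Then $dm/d\theta=-V$ and $F'(m)=-\theta$.

Integration by parts gives $Z=\exp(-\theta)-\theta mZ$, so $\mathbb E w^2=\exp(-\theta)/(\theta Z)=1/\theta+m$. With $A=m(m-1)$, we obtain
$$V=1/\theta-A>0,\qquad F=\theta-\theta m+\log(1+\theta m)\le\theta.\tag{7}$$
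Since $p_\theta$ is not uniform, $F>0$. By (7), $F\to0$ as $m\to\infty$. For $u$ as in the statement, $h(u)\le-\mathbb E\log p_\theta(u)\le\theta m+\log Z=-F(m)$.

(b) By (7), $J'=1/A-\theta>0$. Also $J(\infty)=0$, so $J<0$. Under $p_\theta$, Jensen's inequality gives $\mathbb E[1-u]\le1-1/m$. Comparing the entropy of $1-u$ with that of an exponential variable gives $-F\le1+\log(1-1/m)$, that is, $J\ge-1$.

Since $J''=1/V-A'/A^2$, concavity is equivalent to $V\ge V_0:=A^2/A'$. Differentiating in $m$ and using (7),
$$V'=\frac{(V+A)^2}{V}-A'=V+2A+\frac{A^2}V-A',\qquad V_0'=2A-\frac{2A^2}{(A')^2}.$$
Thus $V'>2A>V_0'$ wherever $V\le V_0$. If $V-V_0=-\varepsilon<0$ at some $m_1$, then $V-V_0\le-\varepsilon$ throughout $(1,m_1]$. This contradicts $V>0$ and $V_0(1+)=0$.

(c) By (a) and scaling, $-c(t,s)$ is the largest entropy of a variable in $(0,s)$ with harmonic mean at least $s-t$. Take the quantile functions of the maximizers for two pairs $(t,s)$, and form a convex combination. Both the entropy $\int_0^1\log Q'$ and the harmonic mean $(\int_0^1 1/Q)^{-1}$ are concave in the quantile function $Q$. This proves joint convexity. Monotonicity in $s$ follows from (3) and (b).

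Since $(1-b)/(\delta-b)\ge1/\delta$, the first expression in (3) is at most $F(1/\delta)-\log(1-b)$. By (b), the second is at most $-\log(1-\delta)\le F(1/\delta)+1$. Now (5) follows from
$$\min\{-\log(1-b),1\}\le \frac b{1-\exp(-1)}\le1.59\,b.$$

(d) The function $F(1/\delta)=c(1-\delta,1)$ is convex. By (a) and (b), it increases strictly from $0$ to $\infty$. Its derivative is $\theta/\delta^2\ge\gamma/\delta^2$, which gives the first bound. If $\delta\ge1/2$, then $\delta\le2\delta^2$. Otherwise (7) gives $\gamma\le\theta<1/A=\delta^2/(1-\delta)\le2\delta^2$. ∎

Each $s_i$ is concave and at most one. Hence every summand in (4) is convex and nonnegative, and (4) is a convex program.

## III. SDC Probability with Arbitrary Covariance

### A. Lower Bound on the Probability

**Theorem 1.** *For every $N$ and every $\mathsf K\succ0$ with unit diagonal,*
$$P(\mathsf K)\ge\exp(-\Phi(\mathsf K)).$$

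*Proof:* Fix $\mathsf t\in\mathcal B$. We replace its entries one at a time by random values $e_1,e_2,\dots$, and write
$$\mathsf G_n=\big(\mathsf K-\mathsf{diag}(e_1,\dots,e_n,t_{n+1},\dots,t_N)\big)^{-1}.$$
Given $\mathsf G_{n-1}\succ0$, put
$$g=(\mathsf G_{n-1})_{nn},\qquad s=t_n+1/g,\qquad m=sg=1+t_ng.$$
Draw $v$ from $p_{\theta(m)}$ and set $e_n=s(1-v)$. Since $0<e_n<s$, positive definiteness is preserved. The final vector therefore lies in $\mathcal B$.

Let $\mathsf w$ be column $n$ of $\mathsf G_{n-1}$. As $1-g(e_n-t_n)=mv$, the Sherman–Morrison formula gives
$$\mathsf G_n=\mathsf G_{n-1}+\frac1g\Big(\frac1{mv}-1\Big)\mathsf w\mathsf w^{\mathsf T}.$$
The last term has conditional mean zero. Hence $\mathbb E(\mathsf G_{n-1})_{nn}=g_n(\mathsf t)$.

Given the past, $e_n$ has entropy $\log s-F(m)=\log t_n-J(1+t_ng)$. The chain rule and the concavity of $J$ yield
$$\log\operatorname{vol}\mathcal B\ge h(\mathsf e)\ge\sum_n\big[\log t_n-J(1+t_ng_n(\mathsf t))\big].$$
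Taking the supremum over $\mathsf t$ completes the proof. ∎

The box below $\mathsf t$ has volume $\prod_it_i$. Theorem 1 improves this by a factor $\exp(-J(1+t_ig_i))>1$ in every coordinate.

### B. Two Comparison Lemmas

For the converse, we must extract a good point $\mathsf t$ from the uniform distribution on $\mathcal B$. The first lemma shows that entropy alone supplies a feasible point.

**Lemma 2.** *Let $\mathsf u\in(0,1)^N$ be a random vector with a density, with $\mathsf M(\mathsf u)\succ0$ almost surely. Suppose that $\kappa_j=-h(u_j\mid u_1,\dots,u_{j-1})$ is finite for all $j$. If $\delta\in\mathbb R^N$ satisfies $\delta_j>\varphi(\kappa_j)$ for all $j$, then $\mathsf M(\delta)\succ0$ and*
$$b_i^S(\delta)\le\mathbb E\,b_i^S(\mathsf u)\qquad\text{for all }S\text{ and }i\notin S.$$

*Proof:* Let $\mathbb E_j$ denote expectation given $u_1,\dots,u_{j-1}$. Let $\ell_j\ge0$ be minus the entropy of the corresponding conditional law of $u_j$, so that $\mathbb E\ell_j=\kappa_j$. Lemma 1(a) gives $1/\mathbb E_j[1/u_j]\le\varphi(\ell_j)$, where $1/\infty=0$.

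For $T>1$, define the bounded variables
$$w_j=\min\{1/u_j,T\},\qquad\xi_j=w_j/\mathbb E_jw_j.$$
Since $\mathbb E_j\xi_j=1$, we have $\mathbb E\xi_j=1$ and $\mathbb E[\xi_j\xi_l]=1$ for $j\ne l$. Since $u_jw_j\le1$, bounded convergence and the concavity of $\varphi$ give
$$\mathbb E[u_j\xi_j^2]\le\mathbb E\frac1{\mathbb E_jw_j}\ \xrightarrow{T\to\infty}\ \mathbb E\frac1{\mathbb E_j[1/u_j]}\le\varphi(\kappa_j).$$
Fix $T$ such that $\mathbb E[u_j\xi_j^2]<\delta_j$ for all $j$.

For a deterministic $\mathsf y\ne0$, put $z_j=\xi_jy_j$. Then $\mathbb E\mathsf z=\mathsf y$. Because $\mathsf K-\mathsf I$ has zero diagonal,
$$0\le\mathbb E[\mathsf z^{\mathsf T}\mathsf M(\mathsf u)\mathsf z]=\mathsf y^{\mathsf T}(\mathsf K-\mathsf I)\mathsf y+\sum_jy_j^2\,\mathbb E[u_j\xi_j^2]<\mathsf y^{\mathsf T}\mathsf M(\delta)\mathsf y.$$
Thus $\mathsf M(\delta)\succ0$. If $\mathsf y$ is supported in $S$, using $\mathsf z$ in (1) gives
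$$\mathbb E b_i^S(\mathsf u)\ge2\mathsf k_i^{\mathsf T}\mathsf y-\mathsf y^{\mathsf T}\mathsf M(\delta)\mathsf y.$$
Maximizing over $\mathsf y$ completes the proof. ∎

The second lemma bounds $b_i$ by its values at two larger arguments.

**Lemma 3.** *Let $\mathsf M(\delta)\succ0$ and $\mathsf a\ge0$, and put*
$$\alpha=\sum_j\frac{a_j\,b_j(\delta)}{\delta_j(\delta_j-b_j(\delta))}.$$
*Then $b_i(\delta)\le(1+\alpha)\,b_i(\delta+\mathsf a)+4\,b_i(2\delta)$ for every $i$.*

*Proof:* Restrict all matrices and vectors to $[N]\setminus\{i\}$. With $\Delta=\mathsf{diag}(\delta)$, let
$$\mathsf C=\Delta^{-1/2}\mathsf M(\delta)\Delta^{-1/2},\qquad\mathsf k=\Delta^{-1/2}\mathsf k_i,\qquad\mathsf R=\mathsf{diag}(a_j/\delta_j).$$
The values of $b_i$ at $\delta$, $\delta+\mathsf a$ and $2\delta$ are, respectively,
$$b=\mathsf k^{\mathsf T}\mathsf C^{-1}\mathsf k,\qquad b'=\mathsf k^{\mathsf T}(\mathsf C+\mathsf R)^{-1}\mathsf k,\qquad b''=\mathsf k^{\mathsf T}(\mathsf C+\mathsf I)^{-1}\mathsf k.$$

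Set $\mathsf y=[\mathsf I-\mathsf C]^+\mathsf C^{-1}\mathsf k$, where the positive part acts on eigenvalues. Then $\mathsf y^{\mathsf T}\mathsf C\mathsf y\le b$. Since $\mathsf C$ has unit diagonal, Cauchy–Schwarz and (2) give
$$y_j^2\le b\,\big((\mathsf I-\mathsf C)^2\mathsf C^{-1}\big)_{jj}=b\,\big((\mathsf C^{-1})_{jj}-1\big)\le b\,\frac{b_j(\delta)}{\delta_j-b_j(\delta)}.$$
Therefore $\mathsf y^{\mathsf T}(\mathsf C+\mathsf R)\mathsf y\le(1+\alpha)b$.

For $x>0$, we have $[1-x]^+/x\ge1/x-2/(1+x)$. Applying this to the eigenvalues of $\mathsf C$, and then using Cauchy–Schwarz,
$$b-2b''\le\mathsf k^{\mathsf T}\mathsf y\le\sqrt{(1+\alpha)bb'}\le\frac{b+(1+\alpha)b'}2.$$
Rearranging proves the lemma. ∎

### C. Upper Bound on the Probability

**Theorem 2.** *For every $N$ and every $\mathsf K\succ0$ with unit diagonal,*
$$P(\mathsf K)\le\exp(-\Phi(\mathsf K)/120).$$

*Proof:* Let $\mathsf u$ have the uniform law $\nu$ on $\mathsf 1-\mathcal B$. Define $\kappa_j$ as in Lemma 2, so that $\sum_j\kappa_j=\Gamma$.

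**Step 1: Choice of the point.** Fix $\varepsilon>0$, and put $\gamma^0_j=11\kappa_j+\varepsilon$ and $\delta^0=\varphi(\gamma^0)$. By Lemma 2 and (2), the map
$$\gamma\mapsto\gamma^0+\big(b_j(\varphi(\gamma))\big)_{j\in[N]}$$
is well defined and continuous from $\gamma^0+[0,1]^N$ into itself. Brouwer's theorem gives a fixed point $\gamma$. With $\delta=\varphi(\gamma)$, it satisfies
$$\gamma_j=11\kappa_j+\varepsilon+b_j(\delta).\tag{8}$$
Using $\mathsf t=\mathsf 1-\delta$ in (4) and applying (5),
$$\Phi\le11\Gamma+N\varepsilon+2.59\sum_ib_i(\delta).\tag{9}$$
It remains to show that $\sum_ib_i(\delta)\le42\Gamma$.

**Step 2: A bound at $2\delta$.** Fix $S\subseteq[N]$. For $i\notin S$, we have $u_i\in(b_i^S(\mathsf u),1)$, and this interval depends only on $\mathsf u_S$. Since $h(\mathsf u_S)\le0$, Lemma 2 gives
$$\Gamma\ge-\sum_{i\notin S}h(u_i\mid\mathsf u_S)\ge-\sum_{i\notin S}\mathbb E\log(1-b_i^S(\mathsf u))\ge\sum_{i\notin S}b_i^S(\delta).$$

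Now choose $S$ uniformly at random, and condition on $i\notin S$. For $\mathsf y$ with $y_i=0$, the vector $z_j=2y_j\mathbf 1\{j\in S\}$ satisfies
$$\mathbb E\mathsf z=\mathsf y,\qquad\mathbb E[\mathsf z^{\mathsf T}\mathsf M(\delta)\mathsf z]=\mathsf y^{\mathsf T}\mathsf M(2\delta)\mathsf y.$$
By (1), $\mathbb E[b_i^S(\delta)\mid i\notin S]\ge b_i(2\delta)$. Averaging over $S$ yields
$$\sum_ib_i(2\delta)\le2\Gamma.\tag{10}$$

**Step 3: A bound on medians.** Let $\beta_i$ be a median of $b_i(\mathsf u)$. Given the other coordinates, $u_i$ is uniform on $(b_i(\mathsf u),1)$. Hence
$$\nu(u_i\le\beta_i)=\mathbb E\frac{[\beta_i-b_i(\mathsf u)]^+}{1-b_i(\mathsf u)}\le\beta_i\,\nu(b_i(\mathsf u)<\beta_i)\le\frac{\beta_i}2.$$
Apply Donsker–Varadhan to the law of $u_i$ and the uniform law, with $f=-(\log2)\mathbf 1\{u_i\le\beta_i\}$. This gives
$$\kappa_i\ge-h(u_i)\ge-\frac{\beta_i}2\log2-\log\Big(1-\frac{\beta_i}2\Big)\ge\frac{1-\log2}2\,\beta_i.$$
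Consequently,
$$\sum_i\beta_i\le6.52\,\Gamma.\tag{11}$$

**Step 4: From medians to deterministic points.** Let $\nu_i$ be $\nu$ conditioned on $b_i(\mathsf u)\le\beta_i$, so that $\nu_i\le2\nu$. Let $p$ and $q$ be the conditional densities of $u_j$ given $u_1,\dots,u_{j-1}$ under $\nu$ and $\nu_i$, respectively. Put $\eta_{ij}=\mathbb E_{\nu_i}D(q\|p)$. By the chain rule,
$$\sum_j\eta_{ij}=D(\nu_i\|\nu)\le\log2.\tag{12}$$

Marginals of log-concave densities are log-concave [9], so $p$ is log-concave. Every log-concave density on $\mathbb R$ satisfies $h(p)\le1-\log\|p\|_\infty$ [10]. With $\ell=-h(p)\ge0$, this reads $\|p\|_\infty\le\exp(1+\ell)$.

For $L\ge1$ and $0\le x\le L$, Taylor's formula gives $(x-1)^2\le2L(x\log x-x+1)$. Therefore
$$\int_0^1p^2=1+\int_0^1(p-1)^2\le1+2\ell\exp(1+\ell)\le\exp(5.5\,\ell),$$
where the last step uses $\exp(x)-1\ge x\exp(x/2)$ for $x\ge0$. Donsker–Varadhan with $f=\log p$ now gives
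$$-h(q)=D(q\|p)+\int q\log p\le2D(q\|p)+5.5\,\ell.$$

Average under $\nu_i$, using $\mathbb E_{\nu_i}\ell\le2\kappa_j$. The analogue of $\kappa_j$ for $\nu_i$ is then at most $2\eta_{ij}+11\kappa_j<\gamma_j+2\eta_{ij}$. By concavity,
$$\varphi(\gamma_j+2\eta_{ij})\le\delta_j+a^{(i)}_j,\qquad a^{(i)}_j:=2\eta_{ij}\varphi'(\gamma_j).$$
Lemma 2, applied to $\nu_i$, yields
$$b_i(\delta+\mathsf a^{(i)})\le\mathbb E_{\nu_i}b_i(\mathsf u)\le\beta_i.\tag{13}$$

**Step 5: Return to the common point.** Write $b_j=b_j(\delta)$. Since $b_j\le b_j(\delta^0)<\delta_j^0$, concavity of $\varphi$ and (8) give
$$\delta_j-b_j\ge\delta_j-\delta_j^0\ge\varphi'(\gamma_j)\,b_j.$$
Also $b_j\le\min\{\gamma_j,\delta_j\}$. Using both bounds in (6),
$$\frac{\varphi'(\gamma_j)b_j}{\delta_j(\delta_j-b_j)}=\frac{\varphi'(\gamma_j)b_j}{\delta_j^2}+\frac{b_j}{\delta_j^2}\cdot\frac{\varphi'(\gamma_j)b_j}{\delta_j-b_j}\le1+2=3.$$
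By (12), Lemma 3 applies to $\mathsf a^{(i)}$ with $\alpha\le6\log2<4.16$. Together with (10), (11) and (13), it gives
$$\sum_ib_i(\delta)\le(5.16\cdot6.52+8)\,\Gamma\le42\,\Gamma.$$
Substituting in (9) and letting $\varepsilon\downarrow0$ gives $\Phi\le120\,\Gamma$. ∎

Theorems 1 and 2 together state that
$$\boxed{\ \Phi(\mathsf K)/120\le-\log P(\mathsf K)\le\Phi(\mathsf K).\ }$$
Along any sequence of sources, the Hadamard rate is therefore exact with probability tending to one if and only if $\Phi\to0$. The probability tends to zero if and only if $\Phi\to\infty$. When $\Phi\le1$, the failure probability $1-P$ is within universal constant factors of $\Phi$.

**Remark 1.** The constant 120 is not optimized, but no constant below 2 is valid. Take $N=2$ with correlation $\rho\to0$, and put $L=\log\rho^{-2}$. Then $P=1-\rho^2-\rho^2L$, so $\Gamma\sim\rho^2L$.

At a near-minimizer $\mathsf t=\mathsf 1-\delta$ of (4), all costs are $O(\rho^2L)$ by Theorem 2. Since $b_1=\rho^2/\delta_2$ and $b_2=\rho^2/\delta_1$, we get $1/\delta_i=O(L)$. Hence $m_i:=(1-b_i)/(\delta_i-b_i)\sim1/\delta_i$.

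As $\theta\to0$, we have $m\sim\log(1/\theta)$ and, by (7), $F\sim\theta$. Thus $F(m_i)=O(\rho^2L)$ forces $m_i\ge(1-o(1))L$. It follows that $b_1+b_2\ge(2-o(1))\Gamma$, and so $\Phi\ge(2-o(1))\Gamma$. ◊

## IV. Decay Exponents and Structured Covariances

### A. Characterization of Exponential Decay

Define
$$\Lambda=\inf_{\mathsf t\in\mathcal B}\sum_i\log\frac1{t_i},\qquad\Phi_0=\inf_{\mathsf t\in\mathcal B}\sum_iF\Big(\frac1{1-t_i}\Big),\qquad\tau=\inf_{\mathsf t\in\mathcal B}\frac1N\sum_i(1-t_i).$$
The number $\tau\in[0,1)$ is the average common variance in minimum trace factor analysis [11].

**Theorem 3.** *For every $\mathsf K\succ0$ with unit diagonal,*
$$NF(1/\tau)\le\Phi_0\le\Gamma\le\Phi\le\Lambda.\tag{14}$$
*Along a sequence of such sources with $N\to\infty$, we have $\liminf\Gamma/N>0$ if and only if $\liminf\Lambda/N>0$.*

*Proof:* The first inequality is Jensen's inequality for the convex increasing function $\delta\mapsto F(1/\delta)$. For the second, apply Lemma 2 to the uniform law on $\mathsf 1-\mathcal B$, with $\delta_j=\varphi(\kappa_j+\varepsilon)$. Then $\mathsf 1-\delta\in\mathcal B$, so $\Phi_0\le\Gamma+N\varepsilon$. The remaining inequalities follow from Theorem 1 and $J<0$.

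By Lemma 1(b), $-\log(1-\delta)\le1+F(1/\delta)$. Moreover, $F(1/\delta)$ is bounded away from zero on the set where $-\log(1-\delta)\ge\varepsilon$. Hence there is a constant $C_\varepsilon$ such that
$$-\log(1-\delta)\le\varepsilon+C_\varepsilon F(1/\delta)\qquad(0<\delta<1).$$
It follows that $\Gamma\le\Lambda\le\varepsilon N+C_\varepsilon\Gamma$ for every $\varepsilon>0$, which proves the last claim. ∎

Thus the SDC is exponentially rare exactly when it forces the geometric mean of the constraints to stay bounded away from one. Convexity alone does not imply this. The set $\{\mathsf e\in[0,1]^N:\sum_ie_i\le N/2\}$ has volume $1/2$, although every point in it has geometric mean at most $1/2$.

### B. Exact Exponents

Let $W=\sum_ib_i(\mathsf 1)=\sum_i\big(1-1/(\mathsf K^{-1})_{ii}\big)$ be the sum of the squared multiple correlations.

**Theorem 4.** *Let $\mathsf K\succ0$ have unit diagonal.*

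*(a) We always have $P\le\det\mathsf K$. If $\mathsf K=\Psi+\mathsf L\mathsf L^{\mathsf T}$, where $\mathsf L$ has $r\ge1$ columns and $\Psi\succeq\psi\mathsf I\succ0$ is diagonal, then*
$$-\log\det\Psi-r\log\Big(1+\frac N{r\psi}\Big)\le\Gamma\le\Phi\le-\log\det\Psi.$$

*(b) We always have $\Phi_0\le\Gamma\le\Phi\le\Phi_0+5\sqrt{NW}$.*

*(c) Fix $\tau_0\in(0,1)$, and let all correlations equal $-\tau_0/(N-1)$, with $N\ge2$. Then $\tau=\tau_0$ and*
$$\Gamma=NF(1/\tau_0)+O(\sqrt N).$$
*Hence the exponent $F(1/\tau)$ in (14) is the best possible in terms of $\tau$.*

*Proof:* (a) On $\mathsf 1-\mathcal B$, we have $u_i>b_i^{[i-1]}(\mathsf u)\ge b_i^{[i-1]}(\mathsf 1)$. Therefore
$$P\le\prod_i\big(1-b_i^{[i-1]}(\mathsf 1)\big)=\det\mathsf K.$$
In the factor model, the arithmetic–geometric mean inequality gives
$$\frac{\det\mathsf K}{\det\Psi}=\det(\mathsf I+\mathsf L^{\mathsf T}\Psi^{-1}\mathsf L)\le\Big(1+\frac N{r\psi}\Big)^r.$$
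The diagonal of $(1-\varepsilon)\Psi$ lies in $\mathcal B$ for $0<\varepsilon<1$, so $\Lambda\le-\log\det\Psi$. Now use (14).

(b) Take $\mathsf t\in\mathcal B$ and $x>0$, and put $\mathsf t'=\mathsf t/(1+x)$. Then $\mathsf K-\mathsf{diag}(\mathsf t')\succeq x\mathsf K/(1+x)$, so
$$b_i(\mathsf 1-\mathsf t')\le(1+1/x)\,b_i(\mathsf 1).$$
We have $F(1/(1-t))=-\log t+J(1/(1-t))$, and $J$ is increasing. Replacing $t_i$ by $t'_i$ therefore increases this quantity by at most $x$. By (5),
$$\Phi\le\Phi_0+Nx+1.59\,W(1+1/x).$$
Choose $x=\sqrt{W/N}$, or let $x\downarrow0$ if $W=0$, and use $W\le N$.

(c) The smallest eigenvalue of $\mathsf K$ is $1-\tau_0$, with eigenvector $\mathsf 1$. Testing the SDC on $\mathsf 1$ gives $\sum_it_i\le N(1-\tau_0)$. Equality is approached by constant vectors in $\mathcal B$. Hence $\tau=\tau_0$ and $\Phi_0=NF(1/\tau_0)$.

With $\rho=-\tau_0/(N-1)$,
$$W=\frac{N(N-1)\rho^2}{1+(N-2)\rho}\le\frac{2\tau_0^2}{1-\tau_0}.$$
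The claim follows from (b). ∎

For fixed $\rho_1^2<\rho_0<1$, the 2TC covariance is a one-factor model with $\Psi=\mathsf{diag}(1-\rho_1^2/\rho_0,1-\rho_0,\dots,1-\rho_0)$. Part (a) recovers both directions of the asymptotic formula in [2, Thm. 4] in this range. It also explains why that exponent agrees with the determinant.

Part (c) behaves differently. There $\det\mathsf K\ge1-\tau_0$, so the total correlation $-\frac12\log\det\mathsf K$ is bounded. Coding the components separately achieves rate $-\frac12\log\det\mathsf E$. Hence, for every $\mathsf e\in(0,1]^N$, the RDF exceeds the Hadamard rate by at most $-\frac12\log(1-\tau_0)$ nats for the whole vector. Equality nevertheless has exponentially small probability. Rarity of the SDC therefore need not imply a growing gap in rate.

### C. Stationary Sources

Let $\mathsf K_N$ be the covariance of $N$ consecutive samples of a unit-variance stationary source with spectral density $f$.

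**Theorem 5.** *Suppose that $f_*=\operatorname{ess\,inf}f>0$, and define*
$$m_f(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{f(\omega)}{f(\omega)-t}\,d\omega,\qquad\Phi_f=\inf_{0<t<f_*}\big[-\log t+J(m_f(t))\big].$$
*Then $\Phi(\mathsf K_N)/N\to\Phi_f$. The limit of $\Gamma(\mathsf K_N)/N$ exists and lies in $[\Phi_f/120,\Phi_f]$.*

*Proof:* The SDC passes to principal submatrices, so $P(\mathsf K_{N+N'})\le P(\mathsf K_N)P(\mathsf K_{N'})$. The second limit exists by Fekete's lemma. By Theorems 1 and 2, it suffices to establish the first limit.

For $0<t<f_*$, the matrix $\mathsf K_N-t\mathsf I$ is the covariance of a process with spectral density $f-t$. The number $1/g_i(t\mathsf 1)$ is the mean-square error in interpolating sample $i$ from the other $N-1$ samples. By Kolmogorov's formula [12], the error from all other samples of the infinite process is $(\frac1{2\pi}\int(f-t)^{-1})^{-1}$. Hence
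$$1+t\,g_i(t\mathsf 1)\le m_f(t),\tag{15}$$
with convergence to equality as the window grows on both sides of $i$. Since $J$ increases, $\Phi(\mathsf K_N)\le N\Phi_f$.

For the reverse bound, choose for each $N$ a point whose cost in (4) is at most $\Phi(\mathsf K_N)+1$. Pass to a subsequence along which $\Phi(\mathsf K_N)/N$ tends to its lower limit $\Phi_*$ and the average coordinate of the chosen point tends to some $t_0$.

Fix $n=2\ell-1$. Average the $N-n+1$ consecutive length-$n$ windows of the chosen point to obtain $\bar{\mathsf t}$. This vector is feasible for $\mathsf K_n$, and $\bar{\mathsf t}\to t_0\mathsf 1$. Restriction to a window can only increase each $s_i$, and so can only decrease each summand in (4). These summands are convex and nonnegative. Consequently, with $g_\ell$ computed for $\mathsf K_n$,
$$-\log\bar t_\ell+J\big(1+\bar t_\ell\,g_\ell(\bar{\mathsf t})\big)\le\frac{\Phi(\mathsf K_N)+1}{N-n+1}.$$
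Since $J\ge-1$, we have $t_0>0$. Since $\mathsf K_n\succeq t_0\mathsf I$ for all odd $n$, we have $t_0\le f_*$.

Fix $0<t<t_0$. Eventually $\bar{\mathsf t}\ge t\mathsf 1$, so monotonicity of $g_\ell$ and $J$ gives
$$\Phi_*\ge-\log t_0+J\big(1+t\,g_\ell(t\mathsf 1)\big).$$
Letting $n\to\infty$ and using the convergence in (15) gives $\Phi_*\ge\Phi_f+\log(t/t_0)$. Finally, let $t\uparrow t_0$. ∎

For a Gauss–Markov source with coefficient $a\in(-1,1)$, the ingredients are explicit:
$$f_*=\frac{1-|a|}{1+|a|},\qquad m_f(t)=\big[(1-t/f_*)(1-tf_*)\big]^{-1/2}.$$

## V. Conclusion

Under independent uniform distortion constraints, one convex program determines, within a universal factor, the logarithm of the probability that the Hadamard rate is exact. This holds for every nonsingular unit-variance Gaussian source and every length. We have also characterized exponential decay and shown that it can occur with bounded total correlation. The best universal factor lies between 2 and 120. Its value, and the extension to nonuniform constraints, remain open.
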